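\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[round,authoryear]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\KL}{d_{\mathrm{KL}}}
\newcommand{\ESS}{\mathrm{ESS}}
\newcommand{\cost}{\mathsf{N}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title[Optimal scaling of cross-entropy adaptation]
{Optimal scaling of cross-entropy adaptation for sequential importance sampling}
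\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the least number of simulations with which the undamped
cross-entropy method can follow a moving target, as the number $p$ of proposal
parameters tends to infinity. The proposals form an exponential family obeying a
smoothness condition, which holds for Gaussian laws with full covariance and for
product families. The targets need not belong to the family, but their densities
relative to it must have bounded moments, and the divergence between nearby
targets must follow a power law. The minimum is taken over all adaptive schedules
with bounded steps, bounded fitting error and batches of at least an arbitrarily
small power of $p$. For targets in the family, the cost is
$\sqrt2\,e^{3/2}p$ per unit of Fisher--Rao length when product laws are tempered,
and $2e^2p$ per nat of information when weak observations of a linear Gaussian
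model are assimilated. The optimal relative effective sample sizes are
$e^{-3/2}\approx0.223$ and $e^{-2}\approx0.135$. A rule that monitors only the
weights attains the minimum, also for targets outside the family. For Gaussian
location models the lower bound holds for every schedule that ends with bounded
error.
\end{abstract}

\maketitle

\section{Introduction}

An importance sampler that learns its proposal from its own output leaves two
decisions to the user: how many particles to draw before the proposal is
refitted, and how far the target may move between two fits. Both are usually
taken by watching the \emph{effective sample size} (ESS) of \citet{KLW}, with a
threshold chosen by experience. This paper derives the optimal decisions in a
high-dimensional limit.

Our starting point is the work of \citet{CMO}. They showed that the coefficient
of variation and the entropy of the weights of the \emph{auxiliary particle
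filter} (APF) estimate the \emph{chi-square distance} (CSD) and the
\emph{Kullback--Leibler divergence} (KLD) between target and proposal. They then
minimised the KLD by iterations of the \emph{cross-entropy} (CE) method of
\citet{RK}. They pointed out that the sizes of the successive samples involve a
compromise between precision and cost, and they chose these sizes empirically.
Similar iterations underlie population Monte Carlo \citep{CDGMR}. They also
underlie the improved CE method of \citet{PGS}, which moves the target until the
coefficient of variation reaches a set value. ESS-driven moves are used for data
streams by \citet{Chopin} and for tempering by \citet{JSDT}, and \citet{KXGC}
tune sequential samplers by greedy KLD minimisation.

A first body of theory keeps the family of proposals fixed and lets the sample
size grow. The error of the fitted parameter then vanishes, and the adaptive
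sampler behaves like one that knows the best proposal \citep{PD}. The cost of
adaptation is not visible in this limit.

A second body of theory concerns high dimension. The sample size needed for a
given proposal is studied by \citet{APSS} and \citet{CD}. For CE schemes with
Gaussian proposals, \citet{BSS} show that polynomially growing samples suffice
over a fixed number of iterations, and \citet{BMS} find a phase transition for
the covariance estimate formed in one iteration. These results concern orders of
growth and do not optimise the schedule.

A third body of theory treats tempering when the particles are moved by Markov
kernels \citep{BCJ,CCK,SBCD}. It relates the number of temperatures to the
dimension and to the length of the path in the Fisher metric. It does not contain
the feedback that matters here: noise in the fitted proposal lowers the next ESS,
and this adds noise to the next fit.

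We compute this feedback exactly, uniformly over polynomially many iterations
(Theorem~\ref{th:step}), and solve the resulting control problem. The assumptions
are a smoothness condition on the exponential family, moment bounds on the
densities of the targets, and a power law for the divergence between nearby
targets. Under them we obtain the minimal total sample size, with its constant,
among all adaptive schedules with bounded steps, bounded error and batches that
are not extremely small (Theorem~\ref{th:lower}). Every such schedule that is
optimal must keep the ESS close to the number of parameters in almost all
iterations, and a rule with two ESS thresholds is optimal
(Theorem~\ref{th:upper}). For Gaussian location models we remove all restrictions
on the schedule (Theorem~\ref{th:all}). The outcome is a counterpart, for adaptive
importance sampling, of the $0.234$ rule of \citet{RGG} for the Metropolis
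algorithm. Like that rule, it concerns the tuning of a given algorithm; see
Remark~\ref{rem:scope}.

\section{Informal presentation of the results}

\subsection{One iteration}
Let the proposal be $\Nor(\theta,I_p)$ and the target $\Nor(m,I_p)$. A sample of
size $M$ has $\ESS\approx Me^{-|\theta-m|^2}$. The CE update replaces $\theta$ by
the weighted mean, whose squared error is $s\approx p/\ESS$. Now move the target
by a distance $\tau$. The error points in a random direction, so it is almost
orthogonal to the move. The next iteration therefore gives
\begin{equation}\label{eq:informal}
\ESS'\approx M'e^{-s-\tau^2},\qquad s'\approx \frac{p}{M'}\,e^{s+\tau^2}.
\end{equation}
We shall see that the factor $e^{s}$ does not depend on the family or on the shape
of the target. In general $e^{\tau^2}$ is replaced by one plus the CSD that an
exactly fitted proposal would have had.

\subsection{Following a path}
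In a steady regime $s'=s$, and \eqref{eq:informal} gives a cost per unit distance
of
\[
\frac{M}{\tau}=p\cdot\frac{e^{s}}{s}\cdot\frac{e^{\tau^2}}{\tau}.
\]
This is smallest at $s=1$ and $\tau^2=1/2$, where $\ESS=p$ and $\ESS/M=e^{-3/2}$.

When the targets are successive posterior distributions, their means form a
martingale. Squared distances then add, and $\tau^2$ is replaced by $\tau$, which
is twice the information received. The optimum becomes $s=\tau=1$, with $\ESS=p$
and $\ESS/M=e^{-2}$. We treat both cases by writing $\tau^\beta$ with
$\beta\in[1,2]$.

\section{Notations and definitions}

All objects depend on $p$, and limits are taken as $p\to\infty$. An event has
\emph{overwhelming probability} if its complement has probability $O(p^{-b})$ for
every $b$. The terms $o(1)$ are bounded by deterministic sequences that do not
depend on the schedule or on the iteration. We write $\mu(f)=\int f\,\ud\mu$.

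Let $q_\theta(\ud x)=\exp\{\ip{\theta}{T(x)}-A(\theta)\}\,\nu(\ud x)$ be a minimal
exponential family whose natural parameter space is open in $\R^p$. Put
\[
Z_\theta=\{\nabla^2A(\theta)\}^{-1/2}\{T-q_\theta(T)\},\qquad
H_\theta(u)=\log q_\theta\big(e^{\ip{u}{Z_\theta}}\big).
\]
Thus $H_\theta(0)=0$, $\nabla H_\theta(0)=0$ and $\nabla^2H_\theta(0)=I$. For a
finite set $V$ of unit vectors let $\|u\|_V=\max_{v\in V}|\ip uv|$. Fix constants
$c\in(0,1)$ and $C_0\ge1$ that do not depend on $p$.

\begin{definition}
The parameter $\theta$ is \emph{regular} if there is a set $V$ of unit vectors
with $\log|V|\le C_0p^{1-c}$ such that, whenever $\|u\|_V\le1/C_0$, $H_\theta(u)$
is finite and
\begin{equation}\label{eq:regular}
\|\nabla^2H_\theta(u)-I\|_{\op}\le C_0\|u\|_V .
\end{equation}
\end{definition}

This is a self-concordance condition in the spirit of \citet{Bach}, measured in a
seminorm that is small in most directions.

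A \emph{path} is a family $(\mu_t)_{t\in\TT}$ of probability measures, each known
up to a constant. Here $\TT\subset[0,D]$ contains $0$ and $D$, has at most
$p^{C_0}$ points and has mesh tending to zero, and $D\to\infty$. We denote by
$\theta^*_t$ the solution of $q_\theta(T)=\mu_t(T)$, which minimises
$\KL(\mu_t\|q_\theta)$. We write $q^*_t$ and $Z_t$ for $q_{\theta_t^*}$ and
$Z_{\theta_t^*}$, and set
\[
g_{t,t'}=\frac{\ud\mu_{t'}}{\ud q^*_t},\qquad
\kappa(t,t')=q^*_t(g_{t,t'}^2)=1+d_{\chi^2}(\mu_{t'}\|q^*_t).
\]

\begin{algo}[CE adaptation along a path]\label{alg:CE}
Start from $t_0=0$ and $\theta_0=\theta^*_0$. At iteration $\ell\ge1$:
\begin{enumerate}[1.]
\item Let $X_1,X_2,\dots$ be fresh independent draws from $q_{\theta_{\ell-1}}$.
\item Choose a sample size $M_\ell\ge1$ and a point $t_\ell\in\TT$.
\item Give $X_1,\dots,X_{M_\ell}$ the normalised weights
$\bar w_i\propto(\ud\mu_{t_\ell}/\ud q_{\theta_{\ell-1}})(X_i)$.
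\item Define $\theta_\ell$ by $q_{\theta_\ell}(T)=\sum_i\bar w_iT(X_i)$, that is,
maximise $\sum_i\bar w_i\log q_\theta(X_i)$.
\end{enumerate}
\end{algo}

A \emph{schedule} is any measurable rule for Step~2 and for the final iteration
$n$. It may use the past, the whole current sequence $X_1,X_2,\dots$ and complete
knowledge of the path. A run is \emph{complete} if all its updates exist and
$t_n=D$. Its \emph{cost} is $\cost=\sum_{\ell\le n}M_\ell$.

For each candidate $(M,t)$ in Step~2, with weights $\bar w_i$, define
\begin{gather*}
\ESS_\ell(M,t)=\Big(\sum_{i\le M}\bar w_i^2\Big)^{-1},\qquad
\mathcal E_\ell(M,t)=\sum_{i\le M}\bar w_i\log(M\bar w_i),\\
s_\ell(M,t)=\Big|\sum_{i\le M}\bar w_iZ_t(X_i)\Big|^2 .
\end{gather*}
The squared coefficient of variation of the weights is $M/\ESS_\ell(M,t)-1$. The
quantity $s_\ell(M,t)$ is the squared error of the estimated moments in the Fisher
metric. If all weights vanish we set $\ESS_\ell(M,t)=0$ and $s_\ell(M,t)=\infty$.
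We drop the arguments when $(M,t)=(M_\ell,t_\ell)$, and we put $s_0=0$.

\begin{definition}
Let $K\ge1$. Iteration $\ell$ is \emph{$K$-admissible} if
\[
0\le t_\ell-t_{\ell-1}\le K,\qquad s_\ell\le K,\qquad M_\ell\ge p^{1/K}.
\]
A run is $K$-admissible if all its iterations are.
\end{definition}

The first two conditions say that the run follows the path. The third excludes
only very small batches. The constant $K$ is fixed but arbitrary.

\section{Theoretical results}

We work under the following assumptions.
\begin{itemize}
\item[\bf(A1)] \emph{For every $t\in\TT$, $\theta^*_t$ exists and is regular.}
\item[\bf(A2)] \emph{For all $K,k\ge1$,
$\limsup_p\max_{0\le t'-t\le K}q^*_t(g_{t,t'}^k)<\infty$.}
\item[\bf(A3)] \emph{There are a fixed $\beta\in[1,2]$ and a measurable function
$\kappa_0:[0,D]\to[1,C_0]$ such that, for every $K$ and uniformly over
$0\le t'-t\le K$,}
\begin{align*}
\kappa(t,t')&=\kappa_0(t)\,e^{(t'-t)^\beta}+o(1)&&(t,t'\in\TT),\\
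\kappa_0(t')&=\kappa_0(t)+o(1)&&(t,t'\in[0,D]).
\end{align*}
\end{itemize}
Assumption (A2) ensures that exactly fitted proposals would give nondegenerate
weights. It imposes no product structure, smoothness or concavity on the targets.
In (A3), $\kappa_0(t)-1$ is asymptotically the CSD between $\mu_t$ and its best
fit, so $\kappa_0\equiv1$ when the targets belong to the family. The assumptions
are verified for several models in Section~\ref{sec:appl}.

The first result describes one iteration.

\begin{theorem}\label{th:step}
Assume {\bf(A1, A2)} and fix $K,a\ge1$. For every schedule, the following holds
with overwhelming probability. Let $\ell\le p^a$, and suppose that the first
$\ell-1$ iterations are $K$-admissible. Then, simultaneously for all
$p^{1/K}\le M\le p^a$ and $t\in\TT\cap[t_{\ell-1},t_{\ell-1}+K]$,
\begin{align}
M/\ESS_\ell(M,t)&=\kappa(t_{\ell-1},t)\,e^{s_{\ell-1}}+o(1),\label{eq:ess}\\
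\mathcal E_\ell(M,t)&=\KL(\mu_t\|q^*_{t_{\ell-1}})+s_{\ell-1}/2+o(1),\label{eq:ent}\\
s_\ell(M,t)&=(1+o(1))\,p/\ESS_\ell(M,t).\label{eq:err}
\end{align}
If moreover $s_\ell(M,t)\le K$, then Step~4 has a solution $\theta$, and
\[
\KL(\mu_t\|q_\theta)=\KL(\mu_t\|q_t^*)+s_\ell(M,t)/2+o(1).
\]
\end{theorem}

For $s_{\ell-1}=0$, the limits \eqref{eq:ess} and \eqref{eq:ent} are the CSD and
KLD limits familiar from \citet[Theorem~4.2]{CMO}. The additional terms are the
price of having estimated the proposal. By \eqref{eq:err}, this price can be read
off the previous weights.

We now state the main result. Put
\[
\lambda=e^{1+1/\beta},\qquad \gamma_\beta=\beta^{1/\beta}\lambda,\qquad
\Lambda=\int_0^D\kappa_0(t)\,\ud t .
\]
In particular, $\gamma_2=\sqrt2\,e^{3/2}\approx6.34$ and $\gamma_1=e^2\approx7.39$.

\begin{theorem}\label{th:lower}
Assume {\bf(A1--A3)} and fix $K\ge1$ and a sequence $\epsilon_p\to0$. For every
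schedule, the following holds with overwhelming probability.
\begin{enumerate}[(i)]
\item If the run is complete and $K$-admissible, then
\[
\cost\ge(1-o(1))\,\gamma_\beta\,p\,\Lambda .
\]
\item If in addition $\cost\le(1+\epsilon_p)\gamma_\beta p\Lambda$, then all but
$o(n)$ of the $n$ iterations satisfy
\begin{equation}\label{eq:opt}
\frac{\ESS_\ell}{p}=1+o(1),\qquad
\frac{\ESS_\ell}{M_\ell}=\frac{e^{-1-1/\beta}}{\kappa_0(t_\ell)}+o(1).
\end{equation}
\end{enumerate}
\end{theorem}

The bound in (i) is attained in Theorem~\ref{th:upper} below. If only the last
target is of interest, one might hope to do better by making long jumps, or by
letting the weights degenerate and recovering later. In Gaussian location models
this cannot help.

\begin{theorem}\label{th:all}
Let $q_\theta=\Nor(\theta,I_p)$ and $\mu_t=\Nor(m_t,I_p)$, and fix
$\beta\in[1,2]$. Suppose that $|m_{t'}-m_t|^2=|t'-t|^\beta+o(1)$ uniformly over
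bounded $|t'-t|$, and that
\begin{equation}\label{eq:global}
|t'-t|\le C_0(1+|m_{t'}-m_t|)^{C_0}\qquad\text{for all }t,t'\in\TT .
\end{equation}
Fix $K\ge1$. Consider any schedule, with arbitrary sample sizes and arbitrary
moves in either direction. With overwhelming probability, if the run is complete
and $|\theta_n-m_D|^2\le K$, then $\cost\ge(1-o(1))\gamma_\beta\,pD$.
\end{theorem}

In this setting (A1--A3) hold with $\kappa_0\equiv1$, because
$H_\theta(u)=|u|^2/2$ and $\log q_t^*(g_{t,t'}^k)=k(k-1)|m_{t'}-m_t|^2/2$. Hence
this bound is attained as well.

\section{Adaptive importance sampling with two thresholds}

The optimal ratio in \eqref{eq:opt} involves $\kappa_0$, which is usually unknown.
The following schedule needs neither $\kappa_0$ nor the numerical values of $t$.
It uses only the order of the targets, the number $p$ and the exponent $\beta$.

\begin{algo}[Two-threshold schedule]\label{alg:two}
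In Step~2 of Algorithm~\ref{alg:CE}:
\begin{enumerate}[1.]
\item Keep the old target and draw until the ESS reaches $e^{1/\beta}p$:
\[
M_\ell=\min\{M:\ESS_\ell(M,t_{\ell-1})\ge e^{1/\beta}p\}.
\]
\item Keep the sample and advance the target until the ESS falls to $p$:
\[
t_\ell=\min\{t\in\TT:\ t>t_{\ell-1},\ \ESS_\ell(M_\ell,t)\le p\},
\]
with $t_\ell=D$ if there is no such $t$.
\end{enumerate}
Stop after the iteration in which $t_\ell=D$.
\end{algo}

\begin{theorem}\label{th:upper}
Assume {\bf(A1--A3)}. With overwhelming probability, the run of
Algorithm~\ref{alg:two} is complete and $2$-admissible, satisfies \eqref{eq:opt}
for $1<\ell<n$, and has cost $\cost=(1+o(1))\gamma_\beta\,p\Lambda$.
\end{theorem}

\begin{remark}
For $\beta=2$ and $\kappa_0\equiv1$, the optimal coefficient of variation is
$(e^{3/2}-1)^{1/2}\approx1.87$. This may be compared with the value $1.5$ used on
empirical grounds by \citet{PGS}.
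\end{remark}

\begin{remark}\label{rem:scope}
The lower bounds concern Algorithm~\ref{alg:CE}, which refits the proposal from
the current weighted sample alone. They do not cover damped updates, recycled
samples or other fitting criteria, and they are not bounds on all algorithms. For
instance, when the target is known to lie in the family, the log-weights are
affine in $T$ and the target can be found by solving a linear system.
\end{remark}

\section{Application to tempering, data assimilation and state space models}
\label{sec:appl}

We begin with the regularity condition.

\begin{proposition}\label{prop:reg}
In each of the following cases the parameter is regular, with constants that do
not depend on $d$.
\begin{enumerate}[(i)]
\item The family consists of all nondegenerate Gaussian laws on $\R^d$, so that
$p=d(d+3)/2$.
\item The family is $\bigotimes_{j\le d}f_{\vartheta_j}$, where $(f_\vartheta)$ is
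a fixed minimal exponential family with open natural parameter space, and all
$\vartheta_j$ lie in a fixed compact subset of that space.
\end{enumerate}
\end{proposition}

\subsection{Tempering}
Take the product family above, and let $T_1$ be the sufficient statistic of
$(f_\vartheta)$. Fix a segment $\vartheta(b)=\vartheta(0)+b\zeta$, $b\in[0,1]$, in
its parameter space, with $\zeta\ne0$, and a bounded function $r$. Consider the
tempered targets
\[
\mu^{(b)}(\ud x)\propto\prod_{j=1}^d e^{b\,r(x_j)/\sqrt d}\,f_{\vartheta(b)}(\ud x_j).
\]
The scaling $d^{-1/2}$ keeps the divergence from the family of order one. Index
the path by the Fisher--Rao length
\[
t(b)=\sqrt d\int_0^b\{\Var_{\vartheta(u)}\ip{\zeta}{T_1}\}^{1/2}\,\ud u,
\]
on any grid of polynomial size with vanishing mesh. Let $v(b)$ be the residual
variance of $r$ after affine regression on $T_1$ under $f_{\vartheta(b)}$.

\begin{proposition}\label{prop:temp}
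This path satisfies {\bf(A1--A3)} with $\beta=2$ and
$\kappa_0(t(b))=e^{b^2v(b)}$.
\end{proposition}

The optimal cost is therefore of order $d^{3/2}$, with an explicit constant. For
$r=0$ it is asymptotic to $\sqrt2\,e^{3/2}p\,t(1)$, and the optimal relative ESS
is $e^{-3/2}$.

\subsection{Data assimilation}
Let $X\sim\Nor(0,\Sigma_0)$ in $\R^d$ and $Y_k=\ip{a_k}{X}+V_k$ for
$k\le N$, where $N$ is at most polynomial in $d$. The vectors $a_k\neq0$ are
deterministic and the $V_k$ are standard normal, independent of each other and of
$X$. Use the full Gaussian family, and let the targets be the successive
posterior distributions. Denote their covariances by $\Sigma_k$, and index them by
twice the mutual information:
\[
t(k)=\log(\det\Sigma_0/\det\Sigma_k)=2\,\mathcal I(X;Y_{1:k}).
\]

\begin{proposition}\label{prop:data}
Suppose that $t(N)\to\infty$ and $\max_k\{t(k)-t(k-1)\}\to0$. Suppose also that,
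for every $K$,
\begin{equation}\label{eq:spread}
\max_{0\le t(k)-t(j)\le K}\big\|I-\Sigma_j^{-1/2}\Sigma_k\Sigma_j^{-1/2}\big\|_{\op}
=o(1/\log p).
\end{equation}
Then {\bf(A1--A3)} hold with $\beta=1$ and $\kappa_0\equiv1$, uniformly over a set
of observation records whose probability tends to one.
\end{proposition}

The optimal cost is then asymptotic to $2e^2p\,\mathcal I(X;Y_{1:N})$, and the
optimal relative ESS is $e^{-2}$. Condition \eqref{eq:spread} says that the
incoming information is spread over many directions. For example, let
$\Sigma_0=I$ and $N\ge d$, and let $a_k$ cycle through the coordinate vectors
multiplied by $d^{-1/4}$. Over a window of length $K$, each log-variance then
changes by at most $K/d+2d^{-1/2}$, and all the hypotheses hold.

\subsection{Outlying observations in the APF}
Suppose that the APF proposes $\tilde\xi=\tau(\xi)+\eta(\xi)z$, where the noise $z$
follows an exponential family. Given the current particles and adjustment weights,
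the joint law of the ancestor index and $z$ is again an exponential family, with
the same function $A$. The CE-based adaptive APF of \citet{CMO} is then
Algorithm~\ref{alg:CE} with a constant target.

As a benchmark, consider a $d$-dimensional version of their example with constant
noise levels:
\[
X_{k+1}=m(X_k)+\sigma_wW_{k+1},\qquad Y_k=X_k+\sigma_vV_k .
\]
Suppose that the kernel is optimal for an anticipated observation $\hat y$, and
that an outlier $y$ arrives. The optimal law of $z$ then changes from $\Nor(0,I)$
to $\Nor(Dv,I)$, where $|v|=1$ and
\[
D=\frac{\sigma_w\,|y-\hat y|}{\sigma_v\sqrt{\sigma_w^2+\sigma_v^2}} .
\]
Use the optimal adjustment weights for $y$, so that the index does not enter the
importance weights, and adapt the mean of $z$ through the targets $\Nor(tv,I)$.
Let $D\to\infty$ at most polynomially in $d$. By Theorems~\ref{th:all}
and~\ref{th:upper}, the number of simulations needed to absorb the outlier with
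bounded error, minimised over all schedules, is asymptotic to
$\sqrt2\,e^{3/2}\,dD$.

\appendix
\section{Proofs}

Constants $C$ and $C_k$ may depend on all fixed quantities, but not on $p$, which
is assumed large. We use Burkholder's inequality in the form
\begin{equation}\label{eq:burk}
\Big\|\sum_id_i\Big\|_k\le C_k\Big(\sum_i\|d_i\|_k^2\Big)^{1/2},\qquad k\ge2,
\end{equation}
for martingale differences $d_i$. Together with Markov's inequality it gives the
following fact.
\begin{itemize}
\item[\bf(L)] If $M\ge p^{1/K}$, the average of $M$ independent copies of a
variable with bounded moments of every order is within $M^{-1/4}$ of its mean,
with overwhelming probability.
\end{itemize}

\subsection{Proof of Theorem~\ref{th:step}}

We need two lemmas. In both, $q$, $Z$, $H$ and $V$ refer to a regular parameter,
and $f_u=e^{\ip uZ-H(u)}$ is the density with respect to $q$ of another member of
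the family. By \eqref{eq:regular} and Taylor's formula, for $\|u\|_V\le1/C_0$,
\begin{equation}\label{eq:taylor}
|\nabla H(u)-u|\le\tfrac12C_0\|u\|_V|u|,\qquad
\big|H(u)-\tfrac12|u|^2\big|\le\tfrac12C_0\|u\|_V|u|^2 .
\end{equation}

\begin{lemma}\label{lem:geom}
The following statements hold uniformly over regular parameters.
\begin{enumerate}[(i)]
\item For every unit vector $v$ and integer $k\ge1$,
$q(|\ip vZ|^k)\le2e\,k!\,C_0^k$.
\item $|Z|^2/p\to1$ in $\mathsf L^2(q)$.
\item Let $R$ be fixed and let $\eta\to0$. If $|\Delta|\le R$ and
$\|\Delta\|_V\le\eta$, then there is $u$ with $\nabla H(u)=\Delta$ and
$|u-\Delta|\le C_0R\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Since $\|v\|_V\le1$, \eqref{eq:taylor} gives $H(\pm v/C_0)\le1$. Hence
$q(e^{|\ip vZ|/C_0})\le2e$.

(ii) Let $U$ be uniform on the unit sphere. The probability that
$\|U\|_V>p^{-c/4}$ is at most $2|V|\exp(-p^{1-c/2}/2)$, which tends to zero. Take
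any sequence of unit vectors with $\|v\|_V\le p^{-c/4}$. By \eqref{eq:taylor},
$H(xv)\to x^2/2$ for every real $x$, and therefore $q(\ip vZ^4)\to3$. For all other
unit vectors this moment is bounded, by (i). Averaging over $U$ gives
\[
\frac{3\,q(|Z|^4)}{p(p+2)}\to3 .
\]
Since $q(|Z|^2)=p$, the claim follows.

(iii) Consider the map $u\mapsto\Delta+u-\nabla H(u)$ on the closed ball with
centre $\Delta$ and radius $C_0R\eta$. On this ball $\|u\|_V\le(1+C_0R)\eta$, so
the map is $\frac12$-Lipschitz by \eqref{eq:regular}. By \eqref{eq:taylor}, it
moves the centre by at most half the radius. It therefore has a fixed point.
\end{proof}

The next lemma explains why the shape of the target plays no role. It is related
to the results of \citet{DF} on typical projections, but it confines the
exceptional directions by means of very few linear forms.

\begin{lemma}\label{lem:dec}
Fix $R$, put $\eta=p^{-c/6}$, and let $q(F^2)\le C$. There is a set
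$V_F\supset V$ of unit vectors with $|V_F\setminus V|=O(\log^2p)$ such that
\[
|q(Ff_u)-q(F)|\le1/\log p\qquad\text{whenever }|u|\le R\text{ and }\|u\|_{V_F}\le\eta .
\]
\end{lemma}

\begin{proof}
Call $u$ exceptional if $|u|\le R$, $\|u\|_V\le\eta$ and
$|q(F(f_u-1))|>1/\log p$. Such a vector is nonzero. Choose exceptional vectors
$u_1,u_2,\dots$ for as long as possible, subject to
$|\ip{u_j}{u_i}|\le\eta|u_i|$ for $i<j$. We have
\[
q\{(f_{u_i}-1)(f_{u_j}-1)\}=e^{H(u_i+u_j)-H(u_i)-H(u_j)}-1 .
\]
By \eqref{eq:taylor}, this is $O(\eta)$ for $i\ne j$ and $O(1)$ for $i=j$. Suppose
that $J$ vectors have been chosen. For suitable signs $\sigma_i$, the
Cauchy--Schwarz inequality gives
\[
\frac{J}{\log p}\le q\Big(F\sum_{i\le J}\sigma_i(f_{u_i}-1)\Big)
\le C(J+J^2\eta)^{1/2}.
\]
As $\eta\log^2p\to0$, it follows that $J=O(\log^2p)$, so the selection stops. Add
the vectors $u_i/|u_i|$ to $V$. By maximality, no exceptional $u$ satisfies
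$\|u\|_{V_F}\le\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:step}]
Put $R=\sqrt K+1$. For $t'\in\TT$, let $V^+_{t'}$ be the union, over
$t\in\TT\cap[t',t'+K]$, of
\begin{itemize}
\item the set $V_F$ of Lemma~\ref{lem:dec} for $q=q^*_{t'}$ and $F=g_{t',t}^2$, and
\item the direction of the vector $\mu_t(Z_{t'})$, if this vector is nonzero.
\end{itemize}
These sets are deterministic, and $\log|V^+_{t'}|=O(p^{1-c})$. Call $\theta$
\emph{diffuse at $t'$} if $\Delta=q_\theta(Z_{t'})$ satisfies
\[
|\Delta|^2\le K,\qquad\|\Delta\|_{V^+_{t'}}\le p^{-c/5}.
\]
The initial parameter is diffuse at $0$. Note that
$|q_{\theta_\ell}(Z_{t_\ell})|^2=s_\ell$.

Fix a parameter $\theta$ that is diffuse at $t'$, and put $s=|\Delta|^2$. Fix also
$t\in\TT\cap[t',t'+K]$ and $M\ge p^{1/K}$. We prove that the conclusions of the
theorem hold for this $(M,t)$ with overwhelming probability, uniformly in these
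choices. We also prove that the new parameter is diffuse at $t$ if its error is at
most $K$. There are polynomially many triples $(\ell,M,t)$, and each sample is
fresh. The theorem then follows by a union bound and induction on $\ell$.

\emph{Step 1: moments of the weights.}
Let $H$ and $f_u$ refer to $q^*_{t'}$. By Lemma~\ref{lem:geom}(iii) and the
injectivity of the mean map, $q_\theta=f_u\,q^*_{t'}$ for a vector $u$ with
$|u|\le R$, $|u|^2=s+o(1)$ and $\|u\|_{V_{t'}^+}\le p^{-c/6}$. By
\eqref{eq:taylor}, $H(xu)=x^2s/2+o(1)$ for every fixed real $x$. Hence $f_u$ has
bounded moments of all positive and negative orders under $q_{t'}^*$.

The weight function is $w=\ud\mu_t/\ud q_\theta=g_{t',t}/f_u$. By (A2) and the
Cauchy--Schwarz inequality, $q_\theta(w^k)=q^*_{t'}(g_{t',t}^kf_u^{1-k})$ is bounded
for each $k$. Lemma~\ref{lem:dec}, applied to $-u$, gives
\[
q_\theta(w^2)=e^{H(u)+H(-u)}\,q^*_{t'}(g_{t',t}^2f_{-u})=\kappa(t',t)e^{s}+o(1).
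\]
Moreover, $|\mu_t(Z_{t'})|\le\kappa(t',t)^{1/2}$ by the Cauchy--Schwarz inequality,
and the direction of this vector lies in $V_{t'}^+$. Therefore
\begin{align*}
q_\theta(w\log w)&=\KL(\mu_t\|q^*_{t'})+H(u)-\ip{u}{\mu_t(Z_{t'})}\\
&=\KL(\mu_t\|q^*_{t'})+s/2+o(1).
\end{align*}
Applying (L) to $w$, $w^2$ and $w\log w$ proves \eqref{eq:ess} and \eqref{eq:ent}.
It also gives $M^{-1}\sum_iw(X_i)=1+o(1)$.

\emph{Step 2: the size of the new error.}
Let $h=g_{t,t}$ and $\zeta_i=w(X_i)Z_t(X_i)$. The vectors $\zeta_i$ are centred,
because $\mu_t(Z_t)=0$. Under $\mu_t=wq_\theta=hq_t^*$, the functions $w$, $h$ and
$\ip v{Z_t}$ have bounded moments of all orders, uniformly in unit vectors $v$.
This follows from Step~1, (A2) and Lemma~\ref{lem:geom}(i). Hence
\[
\|\ip v{\zeta_i}\|_k^k=\mu_t(w^{k-1}|\ip v{Z_t}|^k)\le C_k .
\]
Put $S_j=\sum_{i\le j}\zeta_i$. Applying \eqref{eq:burk} to each coordinate gives
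$\big\||S_j|\big\|_k\le C_k\sqrt{Mp}$ for $j\le M$. A second application gives
\[
\Big\||S_M|^2-\sum_{i\le M}|\zeta_i|^2\Big\|_k
=2\Big\|\sum_{j\le M}\ip{S_{j-1}}{\zeta_j}\Big\|_k\le C_kM\sqrt p .
\]
The variables $|\zeta_i|^2/p$ have bounded moments, and their mean is
$\mu_t(w|Z_t|^2/p)$. This differs from $\mu_t(w)=q_\theta(w^2)$ by at most
\[
\mu_t(hw^2)^{1/2}\;q_t^*\{(|Z_t|^2/p-1)^2\}^{1/2},
\]
which is $o(1)$ by Lemma~\ref{lem:geom}(ii). By (L) and Markov's inequality,
$|S_M|^2/(Mp)=q_\theta(w^2)+o(1)$ with overwhelming probability. The new error
vector is $\Delta'=S_M/\sum_iw(X_i)$. Since $q_\theta(w^2)\ge1$, this proves
\eqref{eq:err}.

\emph{Step 3: the direction of the new error.}
By \eqref{eq:err}, $|\Delta'|^2\le K$ is possible only if $M\ge p/(2K)$, which we
now assume. Let $G=\{w\le p^{c/10},\,h\le p^{c/10}\}$. The quantity
$q_\theta(w\mathbf 1_{G^c}|Z_t|)=\mu_t(\mathbf 1_{G^c}|Z_t|)$ decays faster than any
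power of $p$. So, with overwhelming probability, the points outside $G$ contribute
at most $1/p$ in norm to $S_M/M$. For the same reason
$|q_\theta(w\mathbf 1_GZ_t)|\le1/p$.

For a unit vector $v$, Lemma~\ref{lem:geom}(i) gives
\[
q_\theta(|w\mathbf 1_G\ip v{Z_t}|^k)\le p^{ck/10}\,q_t^*(|\ip v{Z_t}|^k)
\le2e\,k!\,(C_0p^{c/10})^k .
\]
By Bernstein's inequality \citep[Theorem~2.10]{BLM}, the sample mean of
$w\mathbf 1_G\ip v{Z_t}$ deviates from its expectation by more than $p^{-c/4}$ with
probability at most $2\exp(-p^{1-7c/10}/C)$. Since $\log|V_t^+|=O(p^{1-c})$, a union
bound gives $\|\Delta'\|_{V_t^+}\le p^{-c/5}$ with overwhelming probability.

If $|\Delta'|^2\le K$, Lemma~\ref{lem:geom}(iii) now provides a solution $\theta'$
of the update, and $\theta'$ is diffuse at $t$. Let $u'$ be the corresponding
vector. As $\mu_t(Z_t)=0$, we obtain
\[
\KL(\mu_t\|q_{\theta'})-\KL(\mu_t\|q_t^*)=H_{\theta_t^*}(u')=|\Delta'|^2/2+o(1).
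\qedhere
\]
\end{proof}

\subsection{Proof of Theorems~\ref{th:lower} and~\ref{th:upper}}

The following inequality shows that no irregular schedule improves on the steady
one.

\begin{lemma}\label{lem:ineq}
For $x>0$ and $y\ge0$, put
$\Gamma(x,y)=x+\lambda e^y/x-\lambda(2+y-\log\lambda)$. Then $\Gamma\ge0$, with
equality only at $(\lambda,\log\lambda)$. If $y\ge s+\tau^\beta$ with
$s,\tau\ge0$, then
\[
x+\lambda e^y/x\ge\Gamma(x,y)+\lambda s+\gamma_\beta\tau .
\]
\end{lemma}

\begin{proof}
We have
\[
x+\lambda e^y/x\ge2\lambda e^{(y-\log\lambda)/2}\ge\lambda(2+y-\log\lambda).
\]
Equality requires $x^2=\lambda e^y$ and $y=\log\lambda$. For the last assertion,
note that $2-\log\lambda=1-1/\beta$, and that
$1-1/\beta+\tau^\beta\ge(\beta\tau^\beta)^{1/\beta}$ by concavity of
$z\mapsto z^{1/\beta}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Since $D\le p^{C_0}$, we may assume that $\cost\le p^a$ with $a=C_0+2$.
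Theorem~\ref{th:step} then applies to every iteration. Put
\[
\kappa_\ell=\kappa_0(t_{\ell-1}),\quad\tau_\ell=t_\ell-t_{\ell-1},\quad
x_\ell=\frac{M_\ell}{p\kappa_\ell},\quad y_\ell=s_{\ell-1}+\tau_\ell^\beta .
\]
By \eqref{eq:ess}, \eqref{eq:err} and (A3), $s_\ell=(1+o(1))e^{y_\ell}/x_\ell$. As
$s_\ell\le K$, it follows that $x_\ell\ge1/(2K)$ and
$s_\ell=e^{y_\ell}/x_\ell+o(1)$. In particular $n\le2K\cost/p$.
Lemma~\ref{lem:ineq} yields
\[
x_\ell\ge\Gamma(x_\ell,y_\ell)+\gamma_\beta\tau_\ell+\lambda(s_{\ell-1}-s_\ell)-o(1).
\]
Multiply by $\kappa_\ell\ge1$ and sum over $\ell$. By (A3),
$\sum_\ell\kappa_\ell\tau_\ell=\Lambda+o(D)$. Summation by parts gives
$\sum_\ell\kappa_\ell(s_{\ell-1}-s_\ell)\ge-C_0K-o(n)$. Since $D\to\infty$, we obtain
\[
(1+o(1))\,\cost/p\ge\gamma_\beta\Lambda-o(D)+\sum_{\ell\le n}\Gamma(x_\ell,y_\ell).
\]
As $\Lambda\ge D$, this proves (i).

Under the hypothesis of (ii), the last sum is $o(D)$. It is therefore $o(n)$,
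because $n\ge D/K$. The $y_\ell$ lie in $[0,K+K^2]$. On this range $\Gamma$ is
continuous and tends to infinity as $x\to0$ or $x\to\infty$, so it is bounded away
from zero outside any neighbourhood of $(\lambda,\log\lambda)$. Hence
$(x_\ell,y_\ell)=(\lambda,\log\lambda)+o(1)$ for all but $o(n)$ indices. For these
indices, \eqref{eq:ess} and (A3) give \eqref{eq:opt}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
The run has at most $|\TT|$ iterations. Work on the event of
Theorem~\ref{th:step} with $K=2$ and $a=C_0+2$, and suppose that the first $\ell-1$
iterations are $2$-admissible. Since the ESS is at most $M$, the first threshold is
not reached for $M<p$. By \eqref{eq:ess} with $t=t_{\ell-1}$ and (A3),
\[
M_\ell=(1+o(1))\,p\,\kappa_0(t_{\ell-1})\,e^{s_{\ell-1}+1/\beta}.
\]
Consequently, for grid points $t_{\ell-1}+\tau$ with $0\le\tau\le2$,
\[
\ESS_\ell(M_\ell,t_{\ell-1}+\tau)=(1+o(1))\,p\,e^{1/\beta-\tau^\beta}.
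\]
The mesh tends to zero and $\beta^{-1/\beta}\le1$. So if $t_\ell<D$, then
\[
t_\ell-t_{\ell-1}=\beta^{-1/\beta}+o(1),\qquad\ESS_\ell=(1+o(1))p,\qquad
s_\ell=1+o(1).
\]
If $t_\ell=D$, the first and third relations hold with $\le$. In both cases
iteration $\ell$ is $2$-admissible and its update exists. This completes the
induction.

For $1<\ell<n$ we have obtained \eqref{eq:opt} and
\[
M_\ell=(1+o(1))\gamma_\beta\,p\,\kappa_0(t_{\ell-1})(t_\ell-t_{\ell-1}).
\]
The first and last iterations cost $O(p)$. Summing over $\ell$ and using (A3)
gives the stated cost.
\end{proof}

\subsection{Proof of Theorem~\ref{th:all}}

We first need a bound on the ESS that remains valid when the law of large numbers
fails.

\begin{lemma}\label{lem:logn}
Let $z_1,\dots,z_M$ be independent standard normal variables, with
$\sqrt p\le M\le p^a$. With overwhelming probability the following holds for all
$\rho\ge0$: if the weights $e^{\rho z_i}$ have $\ESS\ge\sqrt p$, then
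$M/\ESS\ge e^{\rho^2/9}/C$.
\end{lemma}

\begin{proof}
Let $\bar\Phi$ be the normal tail function. Its hazard rate at $x\ge0$ is at most
$x+1$. Put $N(j)=\#\{i:z_i\ge j\}$, and let $j_*$ be the largest integer with
$M\bar\Phi(j_*)\ge p^{1/8}$. Then $2\le j_*=O(\sqrt{\log p})$, and so
$M\bar\Phi(j_*-1)=p^{1/8+o(1)}$. By Chernoff's bound, with overwhelming probability
\[
\tfrac12M\bar\Phi(j)\le N(j)\le2M\bar\Phi(j),\qquad j=0,\dots,j_* .
\]

Let $j\ge0$ be the least integer such that the points $z_i<j+1$ carry at least
half of the weight. If $j\ge1$, the points $z_i\ge j$ carry more than half. The
Cauchy--Schwarz inequality then gives $N(j)\ge\ESS/4\ge\sqrt p/4$. It follows that
\[
j+2\le j_*,\qquad\ESS\le8M\bar\Phi(j)\le4Me^{-j^2/2}.
\]
Both conclusions are trivial if $j=0$.

The points $z_i\ge j+2$ carry no more weight than the points $z_i<j+1$. Thus
\[
\tfrac12M\bar\Phi(j+2)e^{\rho(j+2)}\le\sum_{i=0}^j2M\bar\Phi(i)e^{\rho(i+1)},
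\]
where the term $i=0$ accounts for all points below $1$. Since
$\bar\Phi(i)\le\bar\Phi(j+2)e^{(j+3)(j+2-i)}$, we obtain
$1\le4\sum_{k\ge1}e^{-k(\rho-2j-6)}$. This forces $\rho<2j+8$. Hence
$j^2/2\ge\rho^2/9-C$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:all}]
As before, we may assume that $\cost\le p^a$. Each estimate below is obtained for
fixed $(\ell,M,t)$, conditionally on the past, with overwhelming probability. By a
union bound it then holds for the values that the schedule chooses.

\emph{Step 1: the update.}
Write $m_{t_\ell}-\theta_{\ell-1}=\rho_\ell v$ with $\rho_\ell\ge0$ and $|v|=1$.
The weights are proportional to $e^{\rho_\ell z_i}$, where
$z_i=\ip v{X_i-\theta_{\ell-1}}$. Put $\bar z_\ell=\sum_i\bar w_iz_i$. Then
\[
\theta_\ell=m_{t_\ell}+(\bar z_\ell-\rho_\ell)v+\ESS_\ell^{-1/2}\,\Xi ,
\]
where, for fixed $(M,t)$, $\Xi$ is standard normal on $v^\perp$ and independent of
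the $z_i$. Define
\[
r_\ell=p/\ESS_\ell,\quad b_\ell=|\bar z_\ell-\rho_\ell|,\quad
\delta_\ell=|m_{t_\ell}-m_{t_{\ell-1}}|,\quad\tau_\ell=|t_\ell-t_{\ell-1}|,
\]
with $r_0=b_0=0$. For $t'\in\TT$ let $y=m_{t_\ell}-m_{t'}+(\bar z_\ell-\rho_\ell)v$.
With overwhelming probability, $|\Xi|^2=(1+o(1))p$ and $|\ip y\Xi|\le p^{1/4}|y|$
for all $t'$. Hence $|\theta_\ell-m_{t'}|^2=(1+o(1))(|y|^2+r_\ell)$. In particular
\begin{equation}\label{eq:rho}
\rho_\ell^2\ge(1-o(1))\{r_{\ell-1}+(\delta_\ell-b_{\ell-1})_+^2\},\qquad r_n\le2K .
\end{equation}

\emph{Step 2: degeneracy is irreversible.}
Suppose that $\ESS_\ell<\sqrt p$ for some $\ell<n$. Then
$\rho_{\ell+1}^2\ge\sqrt p/2$ by \eqref{eq:rho}. Since $M_{\ell+1}\le p^a$,
Lemma~\ref{lem:logn} gives $\ESS_{\ell+1}<\sqrt p$. By induction $\ESS_n<\sqrt p$,
which contradicts $r_n\le2K$. Thus $M_\ell\ge\ESS_\ell\ge\sqrt p$ for all
$\ell\le n$.

\emph{Step 3: a crude bound.}
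Put
\[
x_\ell=M_\ell/p,\qquad P_\ell=x_\ell+\lambda r_\ell,\qquad
Q_\ell=\lambda r_{\ell-1}+\gamma_\beta\tau_\ell ,
\]
with $P_0=0$. For $\ell\ge1$ we have $P_\ell\ge2(M_\ell/\ESS_\ell)^{1/2}\ge2$, so
Lemma~\ref{lem:logn} gives $\rho_\ell^2\le C\log P_\ell$. For fixed $k$, Jensen's
inequality, the Cauchy--Schwarz inequality and (L) give
\[
|\bar z_\ell|^k\le\ESS_\ell^{-1/2}\Big(\sum_iz_i^{2k}\Big)^{1/2}\le C_kP_\ell .
\]
Hence $b_\ell\le C_kP_\ell^{1/k}$. By \eqref{eq:rho}, $r_{\ell-1}\le2\rho_\ell^2$ and
$\delta_\ell\le2\rho_\ell+b_{\ell-1}$. Taking $k\ge2C_0$ and using
\eqref{eq:global}, we find a constant $C_1$ such that
\[
Q_\ell\le C_1\max(P_\ell,P_{\ell-1})^{1/2}.
\]
Call $\ell$ \emph{expensive} if $P_\ell>4C_1^2$. Call it \emph{ordinary} if neither
$\ell$ nor $\ell-1$ is expensive. If $\ell$ is not ordinary, then
$Q_\ell\le\frac12\max(P_\ell,P_{\ell-1})$, and the maximum is attained at an
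expensive index. Each index is used in this way at most twice, so
\begin{equation}\label{eq:expensive}
\sum_{\ell\text{ not ordinary}}Q_\ell\le\sum_{\ell\text{ expensive}}P_\ell .
\end{equation}

\emph{Step 4: ordinary iterations.}
If $\ell$ is not expensive, then $\rho_\ell$ is bounded. So (L) gives
$x_\ell r_\ell=e^{\rho_\ell^2}+o(1)$ and $b_\ell=o(1)$. Moreover
$x_\ell\ge1/r_\ell\ge1/C$. If $\ell$ is ordinary, then $r_{\ell-1}$ and $\tau_\ell$
are bounded and $b_{\ell-1}=o(1)$. Thus \eqref{eq:rho} gives
$\rho_\ell^2\ge r_{\ell-1}+\tau_\ell^\beta-o(1)$, and Lemma~\ref{lem:ineq} yields
$P_\ell\ge Q_\ell-o(1)\,x_\ell$.

Adding these inequalities to \eqref{eq:expensive} gives
$\sum_\ell P_\ell\ge\sum_\ell Q_\ell-o(\cost/p)$. The terms in $r_\ell$ telescope,
and $\sum_\ell\tau_\ell\ge D$. We conclude that
\[
(1+o(1))\,\cost/p\ge\gamma_\beta D-\lambda r_n\ge\gamma_\beta D-2\lambda K .\qedhere
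\]
\end{proof}

\subsection{Proof of Propositions~\ref{prop:reg}--\ref{prop:data}}

\begin{proof}[Proof of Proposition~\ref{prop:reg}]
(i) An affine change of $x$ changes $Z$ by an isometry, so we may take
$q=\Nor(0,I)$. Then $Z=(x,(xx^\top-I)/\sqrt2)$ and $u=(a,B)$, with $B$ symmetric
and $|u|^2=|a|^2+\tr B^2$. Let $V$ consist of the vectors $(y,0)$ and
$(0,yy^\top)$, where $y$ ranges over a $\frac14$-net of the unit sphere with at most
$9^d$ points. Then $\log|V|=O(\sqrt p)$ and $|a|+\|B\|_{\op}\le4\|u\|_V$.

For small $\|u\|_V$, the tilted law $f_uq$ is $\Nor(m,\Sigma)$ with
$\Sigma=(I-\sqrt2B)^{-1}$ and $m=\Sigma a$. For $u'=(a',B')$, the variance of
$\ip{u'}Z$ under this law is
\[
\ip{u'}{\nabla^2H(u)u'}=(a'+\sqrt2B'm)^\top\Sigma(a'+\sqrt2B'm)+\tr(B'\Sigma B'\Sigma).
\]
This equals $|u'|^2\{1+O(|a|+\|B\|_{\op})\}$, as required.

(ii) Let $V$ be the set of coordinate vectors. The Hessian $\nabla^2H(u)$ is block
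diagonal. Each block is a smooth function of the corresponding block of $u$, with
derivative bounded uniformly near zero.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:temp}]
Put $\varepsilon=d^{-1/2}$. Let $\tilde A(\vartheta,\alpha)$ be the log-partition
function for the statistic $(T_1,r)$, which is smooth because $r$ is bounded. Let
$\varphi_b$ be the regression coefficient of $r$ on $T_1$ under $f_{\vartheta(b)}$.
By the implicit function theorem, the best fit to $\mu^{(b)}$ has, in each
coordinate, the parameter
\[
\vartheta^*(b)=\vartheta(b)+\varepsilon b\varphi_b+O(\varepsilon^2),
\]
uniformly in $b$. Hence (A1) follows from Proposition~\ref{prop:reg}.

Let $t=t(b)$ and $t'=t(b')$ with $0\le t'-t\le K$, so that $b'-b=O(\varepsilon)$.
Put $\omega=(\vartheta^*(b),0)$ and
\[
\upsilon=(\vartheta(b')-\vartheta^*(b),\,\varepsilon b')
=((b'-b)\zeta-\varepsilon b\varphi_b,\,\varepsilon b)+O(\varepsilon^2).
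\]
A Taylor expansion gives
\begin{align*}
\log q_t^*(g_{t,t'}^k)
&=d\{\tilde A(\omega+k\upsilon)-k\tilde A(\omega+\upsilon)+(k-1)\tilde A(\omega)\}\\
&=\tbinom k2\,d\,\Var_{\vartheta(b)}\{(b'-b)\ip\zeta{T_1}
+\varepsilon b(r-\ip{\varphi_b}{T_1})\}+O(\varepsilon).
\end{align*}
The two terms inside the variance are uncorrelated. The right-hand side therefore
equals $\binom k2\{(t'-t)^2+b^2v(b)\}+o(1)$. Since $v$ is continuous, (A2) and (A3)
follow.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:data}]
Assumption (A1) follows from Proposition~\ref{prop:reg}. Take $j\le k$ with
$\tau=t(k)-t(j)\le K$, and let $B=I-\Sigma_j^{-1/2}\Sigma_k\Sigma_j^{-1/2}$, which
is positive semidefinite. Standardise the $j$th posterior to $\Nor(0,I)$. The $k$th
posterior is then $\Nor(m,I-B)$, and $m\sim\Nor(0,B)$ under the law of the
observations.

Since $-\log\det(I-B)=\tau$, condition \eqref{eq:spread} gives $\tr B=\tau+o(1)$
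and $\tr B^2=o(1/\log p)$. By \citet[Lemma~1]{LM}, with probability at least
$1-2e^{-x}$,
\[
\big||m|^2-\tr B\big|\le2\sqrt{x\tr B^2}+2x\|B\|_{\op}.
\]
Take $x$ to be a large multiple of $\log p$. With probability tending to one, this
bound holds for all pairs $(j,k)$ at once. On that event $|m|^2=\tau+o(1)$
uniformly over bounded $\tau$. For a fixed integer $i\ge2$, Gaussian integration
then gives
\begin{align*}
\log q^*_{t(j)}(g_{t(j),t(k)}^i)
&=\tbinom i2m^\top\{I+(i-1)B\}^{-1}m-\tfrac{i-1}2\log\det(I-B)\\
&\qquad-\tfrac12\log\det\{I+(i-1)B\}\\
&=\tbinom i2\tau+o(1).
\end{align*}
This proves (A2) and (A3).
\end{proof}

\begin{thebibliography}{}

\bibitem[Agapiou et~al., 2017]{APSS}
Agapiou, S., Papaspiliopoulos, O., Sanz-Alonso, D., and Stuart, A.~M. (2017).
Importance sampling: intrinsic dimension and computational cost.
{\em Statist. Sci.}, 32:405--431.

\bibitem[Bach, 2010]{Bach}
Bach, F. (2010). Self-concordant analysis for logistic regression.
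{\em Electron. J. Stat.}, 4:384--414.

\bibitem[Beh et~al., 2025]{BMS}
Beh, J., Morio, J., and Simatos, F. (2025). Phase transition for conditional
covariance matrices estimated by importance sampling, and implications for
cross-entropy schemes in high dimension. arXiv:2511.11351.

\bibitem[Beh et~al., 2023]{BSS}
Beh, J., Shadmi, Y., and Simatos, F. (2023). Insight from the Kullback--Leibler
divergence into adaptive importance sampling schemes for rare event analysis in
high dimension. arXiv:2309.16828.

\bibitem[Beskos et~al., 2014]{BCJ}
Beskos, A., Crisan, D., and Jasra, A. (2014). On the stability of sequential Monte
Carlo methods in high dimensions. {\em Ann. Appl. Probab.}, 24:1396--1445.

\bibitem[Boucheron et~al., 2013]{BLM}
Boucheron, S., Lugosi, G., and Massart, P. (2013).
{\em Concentration Inequalities}. Oxford University Press.

\bibitem[Capp\'e et~al., 2008]{CDGMR}
Capp\'e, O., Douc, R., Guillin, A., Marin, J.-M., and Robert, C.~P. (2008).
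Adaptive importance sampling in general mixture classes.
{\em Stat. Comput.}, 18:447--459.

\bibitem[Chatterjee and Diaconis, 2018]{CD}
Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance
sampling. {\em Ann. Appl. Probab.}, 28:1099--1135.

\bibitem[Chopin, 2002]{Chopin}
Chopin, N. (2002). A sequential particle filter method for static models.
{\em Biometrika}, 89:539--552.

\bibitem[Chopin et~al., 2024]{CCK}
Chopin, N., Crucinio, F.~R., and Korba, A. (2024). A connection between tempering
and entropic mirror descent. In {\em International Conference on Machine Learning}.

\bibitem[Cornebise et~al., 2008]{CMO}
Cornebise, J., Moulines, \'E., and Olsson, J. (2008). Adaptive methods for
sequential importance sampling with application to state space models.
{\em Stat. Comput.}, 18:461--480. arXiv:0803.0054.

\bibitem[Diaconis and Freedman, 1984]{DF}
Diaconis, P. and Freedman, D. (1984). Asymptotics of graphical projection pursuit.
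{\em Ann. Statist.}, 12:793--815.

\bibitem[Jasra et~al., 2011]{JSDT}
Jasra, A., Stephens, D.~A., Doucet, A., and Tsagaris, T. (2011). Inference for
L\'evy-driven stochastic volatility models via adaptive sequential Monte Carlo.
{\em Scand. J. Stat.}, 38:1--22.

\bibitem[Kim et~al., 2025]{KXGC}
Kim, K., Xu, Z., Gardner, J.~R., and Campbell, T. (2025). Tuning sequential Monte
Carlo samplers via greedy incremental divergence minimization. arXiv:2503.15704.

\bibitem[Kong et~al., 1994]{KLW}
Kong, A., Liu, J.~S., and Wong, W.~H. (1994). Sequential imputations and Bayesian
missing data problems. {\em J. Amer. Statist. Assoc.}, 89:278--288.

\bibitem[Laurent and Massart, 2000]{LM}
Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional
by model selection. {\em Ann. Statist.}, 28:1302--1338.

\bibitem[Papaioannou et~al., 2019]{PGS}
Papaioannou, I., Geyer, S., and Straub, D. (2019). Improved cross entropy-based
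importance sampling with a flexible mixture model.
{\em Reliab. Eng. Syst. Saf.}, 191:106564.

\bibitem[Portier and Delyon, 2018]{PD}
Portier, F. and Delyon, B. (2018). Asymptotic optimality of adaptive importance
sampling. In {\em Advances in Neural Information Processing Systems}, pages
3134--3144.

\bibitem[Roberts et~al., 1997]{RGG}
Roberts, G.~O., Gelman, A., and Gilks, W.~R. (1997). Weak convergence and optimal
scaling of random walk Metropolis algorithms.
{\em Ann. Appl. Probab.}, 7:110--120.

\bibitem[Rubinstein and Kroese, 2004]{RK}
Rubinstein, R.~Y. and Kroese, D.~P. (2004).
{\em The Cross-Entropy Method}. Springer.

\bibitem[Syed et~al., 2024]{SBCD}
Syed, S., Bouchard-C\^ot\'e, A., Chern, K., and Doucet, A. (2024). Optimised
annealed sequential Monte Carlo samplers. arXiv:2408.12057.

\end{thebibliography}
\end{document}
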